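# Step-Sizes in Place of Shift-and-Invert: Accelerated Riemannian Search for Generalized Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian search finds a leading generalized eigenvector of a symmetric pair $(A,B)$, $B\succ0$, at a square-root rate if each gradient is preconditioned by shift-and-invert and computed by an accelerated inner solver. We show that step-sizes can replace the shift, the inversion and the momentum. Let $\kappa$ be the condition number of $B$ times the ratio of the spectral spread to the eigengap, and suppose that $\kappa$ and a scale for the pair are known up to constant factors. We construct a sequence of $O(\sqrt\kappa)$ step-sizes. Plain gradient ascent, restarted from its best iterate after each pass through the sequence, reaches accuracy $\epsilon$ in $O(\sqrt\kappa(\log\frac1\epsilon+\mathrm{polylog}))$ steps, where the polylogarithmic term does not depend on $\epsilon$. The guarantee is deterministic when the initial Rayleigh quotient exceeds the second eigenvalue. With small random perturbations, it holds with high probability from every start. Some adaptivity is necessary: predetermined positive step-sizes need $\Omega(\kappa^{3/4})$ steps for the same update.

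The main tool is a Chebyshev-type schedule that tolerates arbitrary time-varying *relative* perturbations of size $1/\mathrm{polylog}\,\kappa$. It also gives square-root rates, with fully predetermined step-sizes, for smooth strongly convex functions that are self-concordant or quasi-self-concordant, up to logarithms and a factor measuring the initial error. Our logarithmic exponents are large, and the results are theoretical.

**Keywords:** Generalized Eigenvalue Problem, Riemannian Optimization, Step-Size Schemes, Shift-and-Invert Preconditioning, Chebyshev Polynomials

## 1. Introduction

Canonical correlation analysis, discriminant analysis and the study of vibrations all lead to the problem

$$\max_{\|x\|_2=1}\ \rho(x)=\frac{x^\top Ax}{x^\top Bx},\tag{1}$$

where $A,B\in\mathbb R^{n\times n}$ are symmetric and $B\succ0$. Let $\lambda_1=\dots=\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n$ be the generalized eigenvalues, let $\Delta_p=\lambda_1-\lambda_{p+1}$, and let $\kappa_B$ be the condition number of $B$. The simplest search method for (1) is

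$$x_{t+1}\propto x_t+\alpha_t\big(A-\rho(x_t)B\big)x_t .\tag{2}$$

A step costs one product with each matrix. With a constant step-size, the worst-case number of steps grows at least linearly in $\kappa=\kappa_B(\lambda_1-\lambda_n)/\Delta_p$.

Xu and Li (2021) obtained a search method with square-root dependence on $\kappa_B$ and on the gap. They precondition with $(\sigma B-A)^{-1}$ for a shift $\sigma$ just above $\lambda_1$, and they apply this inverse by Nesterov's method. They also argue that the distinctive advantage of search methods is the freedom to choose step-sizes. Their evidence for this is experimental. Their theorems use constant step-sizes, and the square root comes from the momentum in the inner solver.

We ask whether step-sizes can supply the square root themselves. The difficulty is that the matrices $A-\rho(x_t)B$ change at every step and do not commute. Chebyshev step-sizes depend on cancellation between very large factors, and changing the matrix can destroy that cancellation. Our results are as follows.

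1. **A stable schedule** (Theorems 1 and 2). A schedule of length $O(\sqrt\kappa)$ keeps the Chebyshev rate when every step uses a different matrix, provided each is within relative error $1/\mathrm{polylog}\,\kappa$ of a fixed one. For a nonlinear field whose Jacobian is this stable nearby, one pass acts as one shift-and-invert step.

2. **Generalized eigenvectors** (Theorems 4 and 5). Given constant-factor upper bounds on $\kappa$ and $(\lambda_1-\lambda_n)\|B\|$, we run (2) with this schedule and return to the best iterate after each pass. If $\rho(x_0)>\lambda_2$, the number of steps, including discarded ones, is
$$O\Big(\sqrt\kappa\Big(\log\frac1\epsilon+\log\frac{\Delta_1}{\rho(x_0)-\lambda_2}+\mathrm{polylog}\,\kappa\Big)\Big).$$
With random perturbations, any start and any multiplicity $p$ are allowed, and the count is $O(\sqrt\kappa(\log\frac1\epsilon+\mathrm{polylog}\frac{n\kappa}{\delta}))$ with probability $1-\delta$.

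3. **A lower bound** (Theorem 10). Predetermined positive step-sizes in (2) need $\Omega(\kappa^{3/4})$ steps to halve the error, even if $\rho(x_0)\ge\lambda_2+\Delta_1/\kappa$. Our method needs $\sqrt\kappa\,\mathrm{polylog}\,\kappa$ steps on these instances.

4. **Convex functions** (Theorem 11). Consider a smooth strongly convex function with condition number $\kappa$ that is self-concordant or quasi-self-concordant. Gradient descent with a predetermined schedule takes $O(\sqrt\kappa(\log\frac1\epsilon+\Gamma\,\mathrm{polylog}\,\kappa))$ steps, where $\Gamma$ is a known bound on the initial error in the natural units of the function.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 builds and analyzes the schedule. Section 5 treats generalized eigenvectors, Section 6 treats convex functions, and Section 7 concludes.

## 2. Related Work

**Shift-and-invert preconditioning.** Garber et al. (2016), Allen-Zhu and Li (2017) and Xu and Li (2021) obtain square-root rates from accelerated linear solvers. In high dimension, the square-root dependence on the gap is optimal for matrix-vector algorithms, already when $B=I$ (Simchowitz et al., 2018). We do not improve on this dependence. Our contribution is to reach it with exact gradient steps of (1).

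**Inverse-free and Riemannian algorithms.** Iteration (2) is a preconditioned gradient eigensolver in suitable coordinates. Its classical theory gives unaccelerated convergence once the Rayleigh quotient has passed $\lambda_2$ (Knyazev and Neymeyr, 2003). Alimisis et al. (2024a) give a different, often weaker, starting condition. Momentum yields acceleration near the solution (Shao et al., 2024; Alimisis et al., 2024b). Lu et al. (2026) study large adaptive step-sizes for $B=I$ and obtain unaccelerated rates. Golub and Ye (2002) freeze $\rho$ and build a Krylov space of $A-\rho B$, which makes the inner problem linear. We follow them in using the ordinary spectrum of $A-\rho B$, but we never freeze $\rho$.

**Step-size schemes.** Chebyshev step-sizes accelerate gradient descent on quadratics (Young, 1953). Their stable recursive ordering is due to Lebedev and Finogenov (1971). Agarwal et al. (2021) bound the partial products of this ordering and deduce stability under additive noise. Our Chebyshev lists and their partial-product bounds are variants of that work. Golub and Overton (1988) analyze inexact Chebyshev iteration in its momentum form. Kelner et al. (2022) follow each long step by a recursive block of shorter ones for objectives with separated scales. We borrow this idea, but truncate the blocks so that together they cost only a constant factor.

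Beyond quadratics, the silver schedule achieves about $\kappa^{0.79}$ on all smooth strongly convex functions (Altschuler and Parrilo, 2025). Random step-sizes achieve $\sqrt\kappa$ on separable ones (Altschuler and Parrilo, 2024). Park et al. (2025) extend the silver schedule to manifolds under a convexity assumption that the Rayleigh quotient does not satisfy. We know of no earlier square-root guarantee from step-sizes for noncommuting pairs, or for the function classes of Theorem 11, away from a small neighborhood of the solution.

**Other ingredients.** Returning to the best iterate is a form of the watchdog technique of Chamberlain et al. (1982). Our use of perturbations follows the two-trajectory argument of Jin et al. (2017).

## 3. Riemannian Geometry and Optimization

The tangent space of the unit sphere at $x$ is $x^\perp$, and we use normalization as the retraction. Define

$$G(x)=\big(\rho(x)B-A\big)x .$$

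Since $x^\top G(x)=0$, the Riemannian gradient of $\rho$ is $-2G(x)/(x^\top Bx)$. Thus (2) is Riemannian gradient ascent with step-size $\alpha_t\,x_t^\top Bx_t/2$. The field $G$ is homogeneous of degree one, so we omit normalization in the analysis and write $x_{t+1}=x_t-\alpha_tG(x_t)$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_C^2=x^\top Cx$. Let $V_p$ be the leading eigenspace, and measure angles in the $B$-inner product. Expansion in eigenvectors gives

$$\sin^2\angle(x,V_p)\le\big(\lambda_1-\rho(x)\big)/\Delta_p .\tag{3}$$

## 4. The Step-Size Scheme

### 4.1 Construction

A *word* is a finite list of step-sizes. Its *polynomial* is $\prod_t(1-\alpha_t\omega)$. Juxtaposition denotes concatenation, and powers denote repetition. Fix an integer $k\ge1$ and set

$$r=\lceil\log_2(8k)\rceil,\qquad R=4^r,\qquad K=84k,\qquad \eta_0=R^{-21}.$$

Then $64k^2\le R\le256k^2$. Let $o(t)$ be the exponent of the largest power of two dividing $t$.

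Define lists of angles by

$$\Theta_0(\vartheta)=(\vartheta),\qquad \Theta_j(\vartheta)=\Theta_{j-1}\big(\tfrac\pi2-\tfrac\vartheta2\big)\,\Theta_{j-1}\big(\tfrac\vartheta2\big).$$

For $1\le t\le2^j$, let $a_{j,t}=1/\sin^2\vartheta_t$, where $\vartheta_t$ is the $t$-th entry of $\Theta_j(\pi/2)$. These are Chebyshev step-sizes. Let $F_j$ be empty for $j\le0$, and define recursively

$$W_j=\prod_{t=1}^{2^j}\Big((a_{j,t})\,F_{o(t)-r}\Big)\quad(0\le j<k),\qquad F_j=W_0^3\,W_1^3\cdots W_{j-1}^3\quad(1\le j\le k).\tag{4}$$

We call $F_j$ a *sweep* and $(a_{j,t})F_{o(t)-r}$ the $t$-th *group* of $W_j$. The polynomials of $W_j$ and $F_j$ are $w_j$ and $f_j$. Every sweep is a prefix of $F_k$.

In words, each long Chebyshev step is followed by a sweep whose steps are about $R$ times shorter. This sweep damps the high-frequency errors amplified by the long step, and it is protected in the same way itself.

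### 4.2 Analysis

**Theorem 1** *Let $1\le\ell\le k$ and $0\le\tau\le4^{-\ell}$. Let $H$ be symmetric with spectrum in $[-\tau/4,1]$, and suppose $\hat H=H+\tau I\succ0$. Write $F_\ell=(\alpha_0,\dots,\alpha_{N-1})$, and let $J_0,\dots,J_{N-1}$ be any matrices with*

$$\|\hat H^{-1/2}(J_t-H)\hat H^{-1/2}\|\le\eta\le\eta_0 .$$

*Then $N\le6\cdot2^\ell$, and the recursion $g_{t+1}=(I-\alpha_tJ_t)g_t$ satisfies*

$$\sum_t\alpha_t\|g_t\|_{\hat H}\le K\|g_0\|_{\hat H^{-1}},\qquad g_N=\big(f_\ell(H)+S\mathcal ES\big)g_0,\tag{5}$$

*where $S=2^{-\ell}\hat H^{1/2}(\hat H+4^{-\ell}I)^{-1}$ and $\|\mathcal E\|\le R^{13}\eta$.*

Since $\|\hat H^{1/2}S\|\,\|\hat H^{-1/2}S\|\le1$, the error $S\mathcal ES$ has operator norm at most $R^{13}\eta$ for both $\|\cdot\|_{\hat H}$ and $\|\cdot\|_{\hat H^{-1}}$.

**Theorem 2** *Let $1\le\ell\le k$, $\tau=4^{-\ell}$ and $C=H+\tau I$, where $H$ is symmetric with spectrum in $[-\tau/4,1]$. For a vector field $G$ and a point $x_0$, put $g=G(x_0)$ and $\gamma=\|g\|_{C^{-1}}^2$. Suppose that on the ball $\|x-x_0\|_C\le K\sqrt\gamma$ the field is continuously differentiable and*

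$$\|C^{-1/2}(G'(x)-H)C^{-1/2}\|\le\eta\le\eta_0 .$$

*Run $x_{t+1}=x_t-\alpha_tG(x_t)$ with the word $F_\ell$. Then all iterates lie in the ball, $\|G(x_N)\|_{C^{-1}}\le3\sqrt\gamma$, and $d=x_N-x_0$ satisfies*

$$\|d+\psi(H)g\|_C\le R^{14}\eta\sqrt\gamma,\qquad g^\top d+\tfrac12d^\top Hd\le-\gamma/3 .\tag{6}$$

*Here $\psi(\omega)=(1-f_\ell(\omega))/\omega$, and $\frac13C^{-1}\preceq\psi(H)\preceq4C^{-1}$.*

**Remark** The matrices $J_t$ need not be symmetric or commute, and they may be chosen adversarially. Theorem 2 says that $O(\tau^{-1/2})$ plain steps apply the shifted inverse $(H+\tau I)^{-1}$ to the gradient, up to constant factors.

The proofs rest on the following scalar estimates, which are proved in the Appendix. Put $y_j(\omega)=\max\{1,4^j\omega\}$, so that $y_i\le y_j\le4^{j-i}y_i$ for $i\le j$. Within $W_j$, let $q_{s,t}$ be the polynomial of groups $s+1,\dots,t$.

**Lemma 3** *The words in (4) have the following properties, where $\omega\in[0,1]$.*

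* *(a) $a_{j,t}\le2\cdot4^{o(t)}$, $\sum_ta_{j,t}=4^j$ and $\sum_{t\le2^j}4^{o(t)}\le2\cdot4^j$. The word $F_j$ has at most $6\cdot2^j$ entries. The entries of $W_j$, and those of $F_j$, sum to at most $2\cdot4^j$. Those of $F_j$ sum to at least $4^j-1$.*
* *(b) Every prefix of $W_j$ or $F_j$ has a polynomial of modulus at most $1$. Moreover $0\le f_j\le y_j^{-3}$ and $0\le w_j\le y_{j-r}^{-3}$. For $j\ge1$, $f_j^2\le1/(1+4^j\omega)$.*
* *(c) For $s<t$, $|q_{s,t}|\le\min\{y_J^2,R^3/y_J\}$, where $J=\max_{s<u\le t}o(u)$. Also $2^J\ge(t-s)/2$.*
* *(d) Every suffix of $W_j$ or $F_j$ has a polynomial of modulus at most $R^6$. For a suffix of $W_j$, the modulus is also at most $R^9/y_j$, provided that $j\le r$ or that the suffix contains the copy of $W_{j-r-1}$ that ends $W_j$.*

**Proof of Theorem 1**

We prove a path-length bound and an error bound for $W_j$ by a joint induction. The error bound at each level is derived afresh from the path length, so that constants do not multiply from level to level.

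Put $v_t=\hat H^{1/2}g_t$. Then

$$v_{t+1}=(I-\alpha_tH-\alpha_t\hat HE_t)v_t,\qquad\|E_t\|\le\eta .$$

Consider a contiguous piece of $F_\ell$ with polynomial $P$, input $v$ and output $v^+$. Its *path length* is $\mathrm{len}=\sum_t\alpha_t\|v_t\|$. If $P_{>t}$ is the polynomial of its steps after step $t$, then

$$v^+-P(H)v=-\sum_t\alpha_tP_{>t}(H)\hat HE_tv_t .\tag{7}$$

On $[-\tau/4,0]$ we have $y_j=1$, and by Lemma 3(a) the polynomial of any piece lies in $[1,2]$. Hence, on the whole spectrum of $H$, the bounds $R^3/y_J$, $R^6$ and $R^9/y_j$ remain valid, and the prefix and decay bounds in (b) hold after multiplication by $2$. More precisely, prefixes of $W_j$ are bounded by $\pi_j=\exp(\tau4^j/2)$.

For $j\le\ell$, define

$$Y_j=I+4^j\hat H,\qquad N_j=4^j\hat HY_j^{-1}.$$

We also regard these as functions of $\omega$, with $\hat\omega=\omega+\tau$. Then $|\omega|\le\hat\omega$, $4^j\hat\omega\le2y_j$, $Y_j\le3y_j$, and $N_i\le N_j\le1$ for $i\le j$. Set

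$$\varepsilon=R^{10}\eta,\qquad\varepsilon_1=504kR\,\varepsilon,\qquad\varepsilon_2=360kR^4\varepsilon_1,\qquad\varepsilon_3=11\varepsilon_2,$$

$$\chi_j=8(j+1)R^9\eta\prod_{i=0}^j\Big(\pi_i\big(1+\tfrac1k\big)\Big).$$

Since $R\ge64k^2$, we have $\varepsilon_1\le R^{13}\eta$ and $\varepsilon_3\le R^{19}\eta\le R^{-2}$. For $j<\ell$ we have $\chi_j\le26kR^9\eta\le\varepsilon/2$.

We claim that, for $j<\ell$, every copy of $W_j$ satisfies

$$\mathrm{len}\le4\cdot4^j\|v\|,\qquad\|v^+-w_j(H)v\|\le\chi_j\|v\|\tag{8}$$

for every input $v$. The first inequality, with (7) and Lemma 3(d), gives $4^{-j}\|\hat H^{-1}(v^+-w_j(H)v)\|\le4R^6\eta\|v\|$. As $N_j^{-1}=I+4^{-j}\hat H^{-1}$, the claim therefore implies

$$\|N_j^{-1}(v^+-w_j(H)v)\|\le\varepsilon\|v\| .\tag{9}$$

*Step 1: sweeps.* Assume (8) at all levels below $j$, where $1\le j\le\ell$. Run $F_j$ from $v$, and put $\beta=\|Y_j^{-1}v\|$. Let $u$ be the input of one of its $3j$ constituent words $W_i$, or let $u$ be its output and $i=j$. Let $P$ be the polynomial of the preceding steps. We show that

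$$\|N_i^{-1}(u-P(H)v)\|\le\varepsilon_14^{j-i}\beta,\qquad\|u\|\le7\cdot4^{j-i}\beta .\tag{10}$$

Since $|P|\le2/y_i$, we have $\|P(H)v\|\le6\cdot4^{j-i}\beta$. So the first inequality implies the second.

Proceed through the constituents in order. By (9), an earlier constituent $W_l$ creates an error $N_lz$ with $\|z\|\le7\varepsilon4^{j-l}\beta$. Its contribution to $u-P(H)v$ is $Q(H)N_lz$, where $Q$ is the polynomial of the constituents in between.

If $l\ge i-1$, then $|Q|N_l/N_i\le2$. If $l\le i-2$, then $Q$ contains the factor $w_{i-1}$. In that case $|Q|\le8R/y_i$ and $N_l/N_i\le3\cdot4^{l-i}y_i$. In both cases $|Q|N_l/N_i\le24R\,4^{l-i}$. Summing at most $3k$ contributions proves (10). Together, (8) and (10) give

$$\mathrm{len}(F_j)\le84k\,4^j\beta .\tag{11}$$

*Step 2: groups.* Now let $j<\ell$, assume (8) below level $j$, and run $W_j$ from $u_0=v$. Let $u_s$ be the output of group $s$, and abbreviate $o=o(s)$ and $a=a_{j,s}$. The first step of that group produces

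$$u'=(I-aH-a\hat HE)u_{s-1},\qquad\|Y_{o-r}^{-1}u'\|\le4R\|u_{s-1}\| .$$

Write $u_s=q_{s-1,s}(H)u_{s-1}+z_s$. The vector $z_s$ is the sum of $-af_{o-r}(H)\hat HEu_{s-1}$ and the error of the sweep $F_{o-r}$. From $Y_o|f_{o-r}|\le6R$ and (10) we get

$$\|N_o^{-1}z_s\|\le(12R\eta+4R\varepsilon_1)\|u_{s-1}\|\le5R\varepsilon_1\|u_{s-1}\| .$$

Lemma 3(c) and $N_o\le\min\{1,4^o\hat\omega\}$ give

$$\|q_{s,t}(H)N_{o(s)}\|\le8R^3\min\{1,\,4^{o(s)}/(t-s)^2\},$$

where the minimum is $1$ for $s=t$. For each of the at most $k$ values of $o(s)$, these minima sum to at most $1+\pi^2/6<3$. Now $u_t-q_{0,t}(H)v=\sum_{s\le t}q_{s,t}(H)z_s$, so induction on $t$ yields

$$\|u_t-q_{0,t}(H)v\|\le\varepsilon_2\|v\|,\qquad\|u_t\|\le3\|v\| .\tag{12}$$

*Step 3: closing the induction.* Let $u$ be the input of a constituent $W_i$ of the sweep in group $s$. Let $P$ be the polynomial of the preceding part of that sweep. By (10) and (12), $\|u-P(H)u'\|\le12\varepsilon_14^{o-i}\|v\|$.

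Also $|P|(1+a\hat\omega)\le10\cdot4^{o-i}$. So $P(H)u'$ differs from $P(H)(I-aH)q_{0,s-1}(H)v$ by at most $(10\varepsilon_2+30\eta)4^{o-i}\|v\|$. The polynomial applied to $v$ here belongs to a prefix of $W_j$. Therefore

$$\|u\|\le(\pi_j+\varepsilon_34^{o-i})\|v\| .\tag{13}$$

Adding the path lengths of the Chebyshev steps and of all these constituents, we obtain

$$\mathrm{len}\le\Big(3\cdot4^j+\sum_s\sum_{0\le i<o(s)-r}12\cdot4^i\big(2+\varepsilon_34^{o(s)-i}\big)\Big)\|v\|\le4^j\Big(3+\frac{16}R+24k\varepsilon_3\Big)\|v\| .$$

This is at most $4\cdot4^j\|v\|$, which proves the first part of (8).

For the second part, use (7). If $j\le r$, or if step $t$ precedes the final copy of $W_{j-r-1}$, then Lemma 3(d) gives $\|P_{>t}(H)\hat H\|\le2R^94^{-j}$. These steps contribute at most $8R^9\eta\|v\|$ in total. When $j>r$, the remaining terms sum to the error of the final copy. By (8) and (13), this error is at most

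$$\chi_{j-r-1}(\pi_j+4R\varepsilon_3)\|v\|\le\chi_{j-1}\pi_j(1+1/k)\|v\| .$$

The two contributions add up to at most $\chi_j\|v\|$, which completes the induction.

Finally, apply Step 1 with $j=\ell$. Inequality (11) and $4^\ell Y_\ell^{-1}\preceq\hat H^{-1}$ give the first part of (5). The second part follows from (10) with $i=\ell$, because $Y_\ell^{-1}\hat H^{1/2}=2^{-\ell}S$ and $N_\ell^{-1}\hat H^{1/2}=2^{-\ell}S^{-1}$. ■

**Proof of Theorem 2**

Suppose $x_0,\dots,x_t$ lie in the ball. For $s<t$ we have $G(x_{s+1})=(I-\alpha_sJ_s)G(x_s)$, where $J_s$ is the average of $G'$ over $[x_s,x_{s+1}]$. Put $J_s=H$ for $s\ge t$ and apply Theorem 1 with $\hat H=C$. This gives

$$\|x_{t+1}-x_0\|_C\le\sum_{s\le t}\alpha_s\|G(x_s)\|_C\le K\sqrt\gamma .$$

So all iterates lie in the ball. Then (5) gives $\|G(x_N)-f_\ell(H)g\|_{C^{-1}}\le R^{13}\eta\sqrt\gamma$, and hence $\|G(x_N)\|_{C^{-1}}\le3\sqrt\gamma$.

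Let $z_t=G(x_t)-g-H(x_t-x_0)$, so that $\|z_t\|_{C^{-1}}\le\eta K\sqrt\gamma$. With $d^*=-\psi(H)g$, we have

$$d-d^*=-\sum_t\alpha_tP_{>t}(H)z_t,\qquad H(d-d^*)=G(x_N)-f_\ell(H)g-z_N .$$

On the spectral subspace $\omega\le\tau$, the first identity bounds the $C$-norm of $d-d^*$ by $4R^6K\eta\sqrt\gamma$. On the subspace $\omega>\tau$, the second bounds it by $2(R^{13}+K)\eta\sqrt\gamma$. This proves the first part of (6).

Next, $(1-f_\ell^2)/\omega\ge1/(\omega+\tau)$ on $[-\tau/4,1]$. For $\omega>0$ this is Lemma 3(b). For $\omega<0$ it follows from $f_\ell\ge1+\frac34|\omega|/\tau$. Hence the quadratic in (6) is at most $-\gamma/2$ at $d^*$. Its gradient there is $f_\ell(H)g$, so its value at $d$ is at most

$$\big(-\tfrac12+2R^{-7}+\tfrac12R^{-14}\big)\gamma\le-\gamma/3 .$$

The same scalar inequality, with $1+f_\ell\le3$, gives the lower bound on $\psi$. For the upper bound, note that $\psi$ is the sum of the step-sizes times their preceding prefix polynomials. So $\psi\le4/\tau$ for $\omega\le0$, and $\psi\le\min\{2/\tau,1/\omega\}$ for $\omega>0$. ■

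## 5. Generalized Eigenvector Computation

### 5.1 Algorithm

Let $L\ge(\lambda_1-\lambda_n)\|B\|$ and $0<\Delta\le\lambda_1-\lambda_n$. Put

$$\kappa=\frac{L}{\Delta\,\lambda_{\min}(B)},\qquad k=\lceil\log_4(16\kappa)\rceil .$$

Taking $L$ tight and $\Delta=\Delta_p$ recovers the $\kappa$ of Section 1. The only spectral information used by the algorithm is $L$ and $k$. To *run* a word means to apply (2) with its entries divided by $16L$.

> **Algorithm 1** One cycle
>
> **Input:** a vector $x\ne0$ and an integer $m\ge0$.
> 1. Run $F_k$ from $x$.
> 2. If $m>0$, draw $z\sim\mathcal N(0,I)$ and put $\xi=2^{k+2}\exp(-m/22)$. For each $\ell=1,\dots,k$, run $F_\ell^m$ from $x+\xi\|x\|z$.
>
> **Output:** the point with the largest $\rho$ among $x$ and all iterates.

A cycle is *plain* if $m=0$ and *perturbed* otherwise. It takes $O((1+m)\sqrt\kappa)$ steps and stores $O(1)$ vectors. A sequence of plain cycles retains a single trajectory of (2), whose step-sizes form prefixes of $F_k$.

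### 5.2 Analysis

Dividing both $A$ and $B$ by $16L$ leaves $\rho$ unchanged, and we do so throughout this subsection. With $b=\lambda_{\min}(B)$, we then have

$$(\lambda_1-\lambda_n)\|B\|\le\tfrac1{16},\qquad4^{-k}\le b\Delta,\qquad\kappa_B\le4^k .$$

#### 5.2.1 Potential Functions

Let $\sigma_\ell$ be the largest generalized eigenvalue of $(A-4^{-\ell}I,B)$. These numbers increase to $\lambda_1$, and the algorithm never computes them.

For $x$ with $\|x\|_B=1$, put $H=\rho(x)B-A$, so that $\|H\|\le1/16$. Call $\ell\in\{1,\dots,k\}$ *admissible* at $x$ if $\rho(x)\ge\sigma_{\ell+1}$. This is equivalent to $H\succeq-4^{-\ell-1}I$, so $\ell=1$ is always admissible. The largest admissible index is the *level* of $x$. For admissible $\ell$, define

$$C_\ell=H+4^{-\ell}I,\qquad e_\ell=\rho(x)-\sigma_\ell,\qquad\gamma_\ell=\|G(x)\|_{C_\ell^{-1}}^2 .$$

The variational characterization of $\sigma_\ell$ gives

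$$C_\ell\succeq e_\ell B,\qquad\frac34\cdot\frac{4^{-\ell}}{\|B\|}\le e_\ell\le\frac{4^{-\ell}}b .\tag{14}$$

Our potentials are the numbers $\log e_\ell$. Say that a cycle starting at level $\ell$ is a *$c$-advance* if it increases $\rho$ by at least $c\,e_\ell$, where $0<c\le1$. Since $\rho$ never decreases between cycles, (14) shows that

$$\text{the total number of $c$-advances is }O(k^2/c).\tag{15}$$

#### 5.2.2 Main Results

**Theorem 4** *Suppose $p=1$, $\Delta\le\Delta_1$ and $\rho(x_0)>\lambda_2$, and let $\epsilon\in(0,1)$. Repeated plain cycles produce $x$ with $\lambda_1-\rho(x)\le\epsilon(\lambda_1-\rho(x_0))$, and hence $\sin^2\angle(x,V_1)\le\epsilon$, within*

$$O\Big(\sqrt\kappa\Big(\log\frac1\epsilon+\log\frac{\Delta_1}{\rho(x_0)-\lambda_2}+\log^{88}(2\kappa)\Big)\Big)$$

*gradient steps.*

**Theorem 5** *There are absolute constants $c_1,c_2$ with the following property. Let $x_0\ne0$ and $p$ be arbitrary, and let $\delta,\epsilon\in(0,1)$. Perform $\lceil c_2(\log^{92}(2n\kappa)+\log\frac1\delta)\rceil$ perturbed cycles with $m=\lceil c_1\log(2n\kappa)\rceil$. With probability at least $1-\delta$, both of the following hold.*

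* *(a) The output satisfies $\lambda_1-\rho(x)\le\Delta/4$. No gap assumption is needed.*
* *(b) If $\Delta\le\Delta_p$, then $O(\log\frac1\epsilon+\log^{88}(2\kappa))$ further plain cycles give $\sin^2\angle(x,V_p)\le\epsilon$.*

*The total number of gradient steps is $O\big(\sqrt\kappa\,(\log\frac1\epsilon+\log^{93}\frac{2n\kappa}\delta)\big)$.*

**Remark** The coefficient of $\log\frac1\epsilon$ carries no additional logarithm, and Theorem 4 does not depend on $n$. The matrix $A$ may be indefinite, so the pairs arising in canonical correlation analysis are included. We have not tried to reduce the exponents.

Put $\theta_0=\eta_0/6$ and $\zeta=(\theta_0/K)^2$, so that $1/\zeta=O(k^{86})$. Four lemmas are needed, and their proofs are in the Appendix. In each of them, $\|x\|_B=1$. The first verifies the hypothesis of Theorem 2.

**Lemma 6** *Let $\ell$ be admissible at $x$, and write $C=C_\ell$ and $e=e_\ell$. Suppose $0<\theta\le\theta_0$ and $\gamma_\ell\le\theta^2e$. On the ball $\mathcal B_\theta=\{y:\|y-x\|_C\le\theta\sqrt e\}$,*

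$$|\rho(y)-\rho(x)|\le4\theta^2e,\qquad\|G(y)\|_{C^{-1}}\le3\theta\sqrt e,\qquad\|C^{-1/2}(G'(y)-H)C^{-1/2}\|\le6\theta .$$

*Let $\mu=\|G(y)\|_{C^{-1}}$, and suppose that the $C$-ball of radius $K\mu$ about $y$ lies in $\mathcal B_\theta$. Then the run of $F_\ell$ from $y$ stays in that ball and increases $\rho$ by at least $\mu^2/2$.*

The second lemma removes the restriction on $\gamma_\ell$. This is where the best iterate is needed.

**Lemma 7** *If $\ell$ is admissible at $x$, then some iterate of the run of $F_k$ from $x$ has Rayleigh quotient at least $\rho(x)+\frac1{10}\min\{\gamma_\ell,\zeta e_\ell\}$.*

The third bounds $\gamma_\ell$ from below, and the fourth handles saddle points.

**Lemma 8** *Let $\ell$ be the level of $x$.*

* *(a) If $\ell<k$ and $\rho(x)>\lambda_2$, then $\gamma_\ell\ge2^{-10}\min\{e_\ell,\rho(x)-\lambda_2\}$.*
* *(b) If $\ell=k$, then $\lambda_1-\rho(x)\le\Delta/4$. If also $\Delta\le\Delta_p$, then $\gamma_k\ge(\lambda_1-\rho(x))/4$.*

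**Lemma 9** *Let $m$ be as in Theorem 5, with $c_1$ large enough, and put $\zeta'=\zeta/(121m^4)$. A perturbed cycle starting at a level below $k$ is a $(\zeta'/10)$-advance with probability at least $1/2$.*

**Proof of Theorem 4**

Since $\zeta\le2^{-10}$, Lemmas 7 and 8 show that every plain cycle does at least one of the following.

1. It is a $(\zeta/10)$-advance.
2. It multiplies $\rho-\lambda_2$ by at least $1+1/10240$.
3. It multiplies $\lambda_1-\rho$ by at most $39/40$.

By (15), the first case occurs $O(k^{88})$ times. The second occurs $O(\log\frac{\Delta_1}{\rho(x_0)-\lambda_2})$ times. The required accuracy is reached after $O(1+\log\frac1\epsilon)$ occurrences of the third. Each cycle takes $O(\sqrt\kappa)$ steps, and (3) gives the bound on the angle. ■

**Proof of Theorem 5**

Call a perturbed cycle successful if it starts at level $k$ or is a $(\zeta'/10)$-advance. By Lemma 9, each cycle is successful with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $T/4$ of $T$ cycles are successful, except with probability $\exp(-T/8)$.

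By (15), there are only $O(k^{88}m^4)$ such advances. For large enough $c_2$, level $k$ is therefore reached with probability at least $1-\delta$. Part (a) follows from Lemma 8(b). At level $k$, every plain cycle falls under the first or third case of the preceding proof, whatever the value of $p$. With (3), this gives part (b). ■

### 5.3 Predetermined Step-Sizes

The only adaptive decision in a plain cycle is where to stop. The next theorem shows that no predetermined positive schedule can give the guarantee of Theorem 4.

**Theorem 10** *Let $\kappa\ge36$ and $\alpha_0,\dots,\alpha_{N-1}>0$. Consider all diagonal pairs of order at most three with $p=1$, $(\lambda_1-\lambda_n)\|B\|=1$ and $\Delta_1\lambda_{\min}(B)\ge1/\kappa$. Suppose that, for each of them and each start with $\rho(x_0)\ge\lambda_2+\Delta_1/\kappa$, iteration (2) gives*

$$\lambda_1-\rho(x_N)\le\tfrac12\big(\lambda_1-\rho(x_0)\big).$$

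*Then $N=\Omega(\kappa^{3/4})$.*

**Proof** One family of instances forces long steps to be rare. A second instance benefits only from steps of size $O(\sqrt\kappa)$.

Let $P(\omega)=\prod_t(1-\alpha_t\omega)$. Take $B=I$, $A=\mathrm{diag}(1,1-\omega,0)$ and $x_0=(1,z,0)$, and let $z\to0$. This gives $P(\omega)^2\le1/2$ on $[1/\kappa,1]$.

Bernstein's inequality states that a polynomial of degree $N$ bounded by $1$ on $[-1,1]$ is bounded at any complex $w$ by $\max_\pm|w\pm\sqrt{w^2-1}|^N$. It follows that $|P(z)|\le\exp(O(N\sqrt\omega))$ whenever $|z|\le2\omega$ and $\omega\in[1/\kappa,1]$. Since $P(0)=1$, Jensen's formula shows that $P$ has $O(N\sqrt\omega)$ zeros in $|z|\le\omega$. Thus $O(N/\sqrt a)$ steps have size at least $a$, for every $0<a\le\kappa$. Integrating over $a$ gives

$$\sum_{t:\,\alpha_t\le3\sqrt\kappa}\alpha_t=O(N\kappa^{1/4}).\tag{16}$$

Now take $B=\mathrm{diag}(1/\kappa,1)$ and $A=\mathrm{diag}(1/\kappa,0)$. For $x\propto(\sqrt\kappa,y)$ we have $\rho=1/(1+y^2)$, and (2) becomes the continuous odd map

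$$y\mapsto y'=y\,\frac{1-\alpha\rho}{1+\alpha(1-\rho)/\kappa}.$$

The allowed starts form the interval $[-U_0,U_0]$, where $U_0=\sqrt{\kappa-1}$. Its image after $t$ steps is an interval $[-U_t,U_t]$, and the hypothesis gives $U_N\le1$. Put $X_t=\max\{1,\min\{U_t,\sqrt\kappa\}\}$.

Suppose $X_{t+1}<X_t$. Then $1<X_t\le U_t$ and $U_{t+1}\le X_{t+1}<\sqrt\kappa$. The image of $y=1$ shows that $|2-\alpha_t|/(2+\alpha_t/\kappa)<\sqrt\kappa$, so $\alpha_t\le3\sqrt\kappa$. For $y=X_t$ we have

$$y'^2\ge y^2(1-2\alpha_t\rho-2\alpha_t/\kappa)\ge y^2-4\alpha_t .$$

Hence $X_t^2-X_{t+1}^2\le4\alpha_t$. Summing over the steps at which $X_t$ decreases and using (16), we get $\kappa-2=O(N\kappa^{1/4})$. ■

## 6. Convex Functions with Stable Hessians

Theorem 2 is not specific to eigenvectors. For convex functions with stable Hessians, it gives acceleration with no safeguard and no randomness.

**Theorem 11** *Let $\varphi:\mathbb R^n\to\mathbb R$ be $C^2$ with $(L/\kappa)I\preceq\nabla^2\varphi\preceq LI$, and let $x^*$ be its minimizer. Assume one of the following.*

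* *(a) $\varphi$ is standard self-concordant, and $\Gamma\ge1+\varphi(x_0)-\varphi(x^*)$.*
* *(b) $\nabla^2\varphi(y)\preceq\exp(\|y-x\|/\varrho)\nabla^2\varphi(x)$ for all $x,y$, and $\Gamma\ge1+D/\varrho$, where $D=\max\{\|x-x^*\|:\varphi(x)\le\varphi(x_0)\}$.*

*There is a schedule depending only on $L$, $\kappa$ and $\Gamma$ with the following property. For every $\epsilon\in(0,1)$, gradient descent reaches a point with $\|\nabla\varphi(x)\|\le\epsilon\|\nabla\varphi(x_0)\|$ within*

$$O\Big(\sqrt\kappa\Big(\log\frac1\epsilon+\Gamma\log^{86}(2\kappa)\Big)\Big)$$

*steps.*

Condition (b) is a form of quasi-self-concordance. It holds for $\ell_2$-regularized logistic regression, with $1/\varrho$ the largest feature norm (Bach, 2010).

**Proof** Rescale $x$ so that $L=1$. Put $k=\max\{1,\lceil\log_4\kappa\rceil\}$, $\theta=\eta_0/(3K)$ and $M=\lceil64\Gamma/\theta^2\rceil$. The schedule is

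$$(1)^{2M}\,F_1^M\cdots F_{k-1}^M\,F_k\,F_k\cdots .$$

Write $g=\nabla\varphi(x)$ and $h=4^\ell$. Say that $x$ is *ready* for $F_\ell$ if $h\|g\|^2\le\theta^2$ in case (a), or if $h\|g\|\le\theta\varrho$ in case (b).

*One sweep.* Let $x$ be ready. Put $H=\nabla^2\varphi(x)$, $C=H+I/h$ and $\gamma=\|g\|_{C^{-1}}^2\le h\|g\|^2$. On the ball $\|y-x\|_C\le K\sqrt\gamma$, we have $\|y-x\|_H\le\eta_0/3$ in case (a), and $\|y-x\|\le\varrho\eta_0/3$ in case (b).

Self-concordance gives $(1-s)^2H\preceq\nabla^2\varphi(y)\preceq(1-s)^{-2}H$ when $s=\|y-x\|_H<1$ (Nesterov, 2004, Theorem 4.1.6). In both cases, therefore, the Hessians on the ball lie between $(1-\eta_0)H$ and $(1+\eta_0)H$. By Theorem 2 the sweep stays in the ball, and its output satisfies

$$\varphi(x^+)\le\varphi(x)-\gamma/3+\tfrac12\eta_0K^2\gamma\le\varphi(x)-\gamma/4 .$$

Now apply Theorem 1 with $\tau=0$ to the averaged Hessians along the steps. We have $S^2\preceq HC^{-1}$ and, by Lemma 3(b), $f_\ell(H)^2\preceq I-HC^{-1}$. Hence

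$$\|g^+\|^2\le\|f_\ell(H)g\|^2+3R^{-8}\|Sg\|^2\le\|g\|^2-\tfrac12g^\top HC^{-1}g .\tag{17}$$

So readiness persists, and $4(\varphi(x)-\varphi(x^*))+2h\|g\|^2$ decreases by at least $\gamma+h\,g^\top HC^{-1}g=h\|g\|^2$.

*One stage.* After $M$ sweeps from a ready point $x$, the gradient $\bar g$ therefore satisfies

$$Mh\|\bar g\|^2\le4\big(\varphi(x)-\varphi(x^*)\big)+2h\|g\|^2 .$$

In case (a) this gives $h\|\bar g\|^2\le\theta^2/16$. In case (b) we use $\varphi(x)-\varphi(x^*)\le D\|g\|$ and obtain $h\|\bar g\|\le\theta\varrho/4$. In both cases the new point is ready for $F_{\ell+1}$.

*Start and finish.* A unit step decreases $\varphi$ by at least $\|g\|^2/2$ and does not increase $\|g\|$. After $t$ unit steps, the standard bound $\varphi(x_t)-\varphi(x^*)\le\|x_0-x^*\|^2/(2t)$ holds. After $2M$ unit steps we thus have $\|g\|^2\le\Gamma/M$ in case (a) and $\|g\|\le D/M$ in case (b). This point is ready for $F_1$.

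A point ready for $F_k$ is consequently reached in $O(M2^k)$ steps. From then on $C\preceq2H$, and (17) shows that each sweep multiplies $\|g\|^2$ by at most $3/4$. ■

## 7. Conclusion

Step-sizes, together with a best-iterate safeguard, give Riemannian search the square-root rate of shift-and-invert preconditioning, up to an additive term that does not depend on the accuracy. Predetermined positive step-sizes cannot do this for iteration (2), although they suffice for the convex classes of Section 6.

Our constants are too large to predict practical performance, and we report no experiments. We also leave open whether a random start can replace the perturbations in Theorem 5, and whether $3/4$ is the exact exponent for predetermined schedules.

## Appendix

**Proof of Lemma 3**

Put $Z_0=\omega$ and $Z_{i+1}=4Z_i(1-Z_i)$. On $[0,1]$,

$$Z_i=4^i\omega\prod_{l<i}(1-Z_l),\qquad0\le Z_i\le\min\{1,4^i\omega\}=4^i\omega/y_i .$$

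We have the identity

$$\Big(1-\frac Z{\cos^2(\vartheta/2)}\Big)\Big(1-\frac Z{\sin^2(\vartheta/2)}\Big)=1-\frac{4Z(1-Z)}{\sin^2\vartheta}.$$

By induction, the steps coming from $\Theta_i(\vartheta)$ have polynomial $1-Z_i/\sin^2\vartheta$.

Consider a block of $2^i$ Chebyshev steps ending at a position $t$ with $o=o(t)\ge i$. The block of $2^o$ steps ending at $t$ is either the whole list or the left half of a larger block. Its angle $\vartheta$ therefore lies in $[\pi/4,\pi/2]$. The smaller block has angle $\vartheta/2^{o-i}$, so its polynomial is $1-aZ_i$ with $a\le2\cdot4^{o-i}$. Hence

$$|1-aZ_i|\le\max\{1,\ 2y_o/y_i-1\}\le(y_o/y_i)^2 .\tag{18}$$

A prefix of the Chebyshev list splits into blocks with $o=i$, so its polynomial is bounded by $1$.

For a window $(s,t]$, let $u$ be its position of largest order $J$. The part $(u,t]$ again splits into blocks with $o=i$. The binary expansion of $u-s\le2^J$ splits $(s,u]$ into blocks of increasing sizes $2^{i_1}<2^{i_2}<\cdots$. Their endpoints have orders $i_2,i_3,\dots,J$. The bounds (18) telescope, so the Chebyshev product over the window has modulus at most $y_J^2$.

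(a) The case $i=0$ above bounds $a_{j,t}$. Differentiating $1-Z_j$ at zero gives the sum $4^j$. Counting positions by their order gives $\sum_t4^{o(t)}\le2\cdot4^j$ and $\sum_t2^{o(t)}\le(j+1)2^j$.

Suppose that, for $i<j$, the word $W_i$ has at most $2\cdot2^i$ entries, with sum at most $2\cdot4^i$. Then, for $i\le j$, the word $F_i$ has at most $6\cdot2^i$ entries, with sum at most $2\cdot4^i$. So for $j<k$, the word $W_j$ has at most $2^j(1+6k2^{-r})$ entries, with sum at most $4^j(1+4/R)$. This closes the induction. The entries of $F_j$ sum to at least $3\sum_{i<j}4^i=4^j-1$.

(b) By induction, $0\le w_j\le(1-Z_j)f_{j-r}$ and $0\le f_j\le\prod_{i<j}(1-Z_i)^3\le y_j^{-3}$. The polynomial of any prefix is a product of Chebyshev prefix polynomials, so it is bounded by $1$.

If $4^j\omega\ge2$, then $f_j^2\le(4^j\omega)^{-6}\le1/(1+4^j\omega)$. Otherwise $Z_{j-1}\ge4^{j-1}\omega(1-4^j\omega/12)\ge4^j\omega/5$, and so $f_j^2\le(1-Z_{j-1})^6\le1/(1+4^j\omega)$.

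(c) The sweep in group $u$ contributes a factor at most $y_{J-r}^{-3}\le\min\{1,R^3/y_J^3\}$. The other sweeps contribute factors in $[0,1]$. Multiplying by $y_J^2$ gives the bound. Among $t-s$ consecutive integers there is a multiple of $2^{\lfloor\log_2(t-s)\rfloor}$, so $2^J\ge(t-s)/2$.

(d) The polynomial of a suffix of $W_j$ is $q_{s,2^j}$ times that of a suffix of some $F_i$ with $i\le j-r$. The polynomial of a nonempty suffix of $F_i$ is that of a suffix of some $W_l$ with $l<i$, times factors in $[0,1]$. Iterating, we obtain a product of factors $q_{s,2^l}$ at levels $l$ that are at least $r+1$ apart.

By (c), each such factor has modulus at most $R^2$, and at most $1$ unless $1<4^l\omega<R^3$. At most three of the levels satisfy the latter condition. This gives the bound $R^6$.

For the second assertion there are three cases. If $j\le r$, then $y_j\le R$. If $s<2^j$, then (c) supplies the factor $R^3/y_j$. Otherwise the suffix lies in the last sweep and ends with a complete $W_{j-r-1}$, which supplies the factor $y_{j-2r-1}^{-1}\le4R^2/y_j$. ■

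**Proof of Lemma 6**

Let $y=x+d\in\mathcal B_\theta$ and $g=G(x)=Hx$. By (14), $\|d\|_B\le\theta$ and $\|By\|_{C^{-1}}\le\|y\|_B/\sqrt e$. Also $-C\preceq H\preceq C$. The three bounds follow, in order, from the identities

$$\rho(y)-\rho(x)=-\frac{2g^\top d+d^\top Hd}{\|y\|_B^2},\qquad G(y)=g+Hd+\big(\rho(y)-\rho(x)\big)By,$$

$$G'(y)-H=\big(\rho(y)-\rho(x)\big)B-\frac{2By\,G(y)^\top}{\|y\|_B^2}.$$

The first gives $3\theta^2e/(1-\theta)^2\le4\theta^2e$. The second gives $(2\theta+4\theta^2(1+\theta))\sqrt e\le\frac52\theta\sqrt e$. The third then gives $4\theta^2+5\theta/(1-\theta)\le6\theta$.

Under the final hypothesis, Theorem 2 applies at $y$. Let $d'$ be the displacement of the sweep. Then

$$\rho(y+d')-\rho(y)=-\frac{2G(y)^\top d'+d'^\top Hd'+(\rho(y)-\rho(x))\|d'\|_B^2}{\|y+d'\|_B^2}\ge\frac{\frac23-4\theta^2K^2}{(1+\theta)^2}\,\mu^2\ge\frac{\mu^2}2 .$$

■

**Proof of Lemma 7**

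Every $i\le\ell$ is admissible and has $e_i\ge e_\ell$. If $\gamma_i\le\zeta e_\ell$, then Lemma 6 with $\theta=\theta_0$ and $y=x$ shows that the prefix $F_i$ increases $\rho$ by at least $\gamma_i/2$. This settles the case $\gamma_\ell\le\zeta e_\ell$.

Next, $C_i\preceq5C_{i+1}$ for $i<\ell$, so $\gamma_{i+1}\le5\gamma_i$. If $\gamma_1\le\zeta e_\ell<\gamma_\ell$, choose $i$ with $\gamma_i\le\zeta e_\ell<\gamma_{i+1}$. Then $F_i$ increases $\rho$ by at least $\zeta e_\ell/10$.

Finally, suppose $\gamma_1>\zeta e_\ell$. The first step-size is $1$. With $g=Hx$, we have $\|g\|_B\le(\lambda_1-\lambda_n)\|B\|\le1/16$. Since $C_1\succeq\frac3{16}I$,

$$\rho(x-g)-\rho(x)=\frac{2\|g\|^2-g^\top Hg}{\|x-g\|_B^2}\ge\|g\|^2\ge\frac{\gamma_1}6 .$$

■

**Proof of Lemma 8**

(a) Put $\tau=4^{-\ell}$. Let $-\nu$ be the smallest eigenvalue of $H$, with unit eigenvector $u$. Since $\ell+1$ is not admissible, $\tau/16<\nu\le\tau/4$. Put $s=\min\{e_\ell,\rho(x)-\lambda_2\}$ and $\beta=\|u\|_B^2$. By (14), $\nu+s\beta\le\tau$.

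The matrix $H-sB$ has at most one negative eigenvalue. Its quadratic form equals $-s$ at $x$ and $-(\nu+s\beta)$ at $u$. Its Gram matrix on these two vectors cannot be negative definite, so

$$|u^\top(H-sB)x|\ge\sqrt{s(\nu+s\beta)} .$$

It follows that

$$|u^\top G(x)|\ge\sqrt{s(\nu+s\beta)}-s\sqrt\beta=\frac{\nu\sqrt s}{\sqrt{\nu+s\beta}+\sqrt{s\beta}}\ge\frac{\nu\sqrt s}{2\sqrt\tau}.$$

Thus $\gamma_\ell\ge(u^\top G(x))^2/\tau\ge s\nu^2/(4\tau^2)\ge2^{-10}s$.

(b) Write $\rho=\rho(x)$. We have $\lambda_1-\rho\le\lambda_1-\sigma_{k+1}\le4^{-k-1}/b\le\Delta/4$.

Suppose $\Delta\le\Delta_p$. Then $\rho-\lambda_i\ge3\Delta/4$ for $i>p$, and $C_k\preceq(\rho+\Delta)B-A$. Let $\hat x_i$ be the coordinates of $x$ in a $B$-orthonormal eigenbasis. Then

$$\gamma_k\ge\sum_{i>p}\frac{\hat x_i^2(\rho-\lambda_i)^2}{\rho+\Delta-\lambda_i}\ge\frac37\sum_{i>p}\hat x_i^2(\rho-\lambda_i)=\frac37(\lambda_1-\rho)\cos^2\angle(x,V_p).$$

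By (3), the squared cosine is at least $3/4$. ■

**Proof of Lemma 9**

Let $\ell<k$ be the level of $x$. Write $\tau=4^{-\ell}$, $C=C_\ell$ and $e=e_\ell$, and take $\nu$ and $u$ as in the preceding proof. If $\gamma_\ell>\zeta'e$, then Lemma 7 gives the result. So assume $\gamma_\ell\le\zeta'e$.

Call a start $y_0$ *near* if $\|y_0-x\|_C\le\sqrt{\zeta'e}$. Call it *stuck* if it is near and every iterate of $F_\ell^m$ from $y_0$ has Rayleigh quotient at most $\rho(x)+\zeta'e$.

*Stuck runs stay close to $x$.* Put $\theta=\theta_0/m=11mK\sqrt{\zeta'}$. In a stuck run, let $y_i$ be the point after $i$ sweeps, and let $\mu_i=\|G(y_i)\|_{C^{-1}}$. Lemma 6 with parameter $\sqrt{\zeta'}$ gives $\rho(y_0)\ge\rho(x)-4\zeta'e$ and $\mu_0\le3\sqrt{\zeta'e}$.

Suppose $i<m$ and $\mu_0,\dots,\mu_i\le10\sqrt{\zeta'e}$. Since $1+10mK\le11mK$, Lemma 6 with parameter $\theta$ applies in turn to each of the first $i+1$ sweeps. They stay in $\mathcal B_\theta$, and none decreases $\rho$. As the run is stuck, $\mu_i^2/2\le5\zeta'e$. Theorem 2 then gives $\mu_{i+1}\le3\mu_i\le10\sqrt{\zeta'e}$. By induction, the whole run lies in $\mathcal B_\theta$.

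*Stuck starts form a thin set.* Suppose two stuck starts differ by a multiple $d$ of $u$. The difference of their runs obeys the recursion of Theorem 1, where $J_t$ is the average of $G'$ between the two iterates and $\eta=6\theta$. Each sweep therefore acts on the difference as $f_\ell(H)$ plus an operator of $C$-norm at most $R^{-8}/m$.

The norm of $f_\ell(H)$ is attained at $u$ and equals

$$\Lambda=f_\ell(-\nu)\ge1+\tfrac3{64}\ge\exp(1/22).$$

The final difference has $C$-norm at least $(2-\exp(R^{-8}))\Lambda^m\|d\|_C\ge\frac12\Lambda^m\|d\|_C$. It also has $C$-norm at most $2\theta\sqrt e$. Hence $\|d\|_C\le\exp(-m/22)\sqrt e$.

*Probability.* The start is $y_0=x+\xi\|x\|z$. We have $\|u\|_C^2\ge3\tau/4$, $\|x\|^2\ge1/\|B\|$ and $e\le\tau/b$. Fix the component of $z$ orthogonal to $u$. The values of $u^\top z$ for which $y_0$ is stuck lie in an interval of length at most

$$\xi^{-1}\exp(-m/22)\sqrt{4\kappa_B/3}\le\tfrac12 .$$

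So $y_0$ is stuck with probability at most $1/5$.

Also $\mathbb E\|y_0-x\|_C^2\le\xi^2n/b$. By (14) and Markov's inequality, $y_0$ is near with probability at least $3/4$, provided that

$$\xi^2\le\frac{3\zeta'}{16^{k+1}\,n}.$$

Since $\xi^2=4^{k+2}\exp(-m/11)$ and $1/\zeta'=O(k^{86}m^4)$, this holds when $c_1$ is a large enough absolute constant. With probability at least $3/4-1/5>1/2$, the start is near and not stuck, and the cycle then increases $\rho$ by more than $\zeta'e$. ■
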